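\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\ko}{\kappa_{\rm opt}}
\newcommand{\mo}{\mu_{\rm opt}}
\newcommand{\Lo}{L_{\rm opt}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Optimal reflections in discrete high-index saddle dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete high-index saddle dynamics reflects the gradient along $k$ directions that approximate the unstable eigenvectors of the Hessian, and the known convergence rates deteriorate with the error of these directions. We ask whether the exact eigenvectors are in fact the best directions, and show that they almost never are. Among fixed directions they are the \emph{slowest} choice within an explicit error radius, which is sharp for every Hessian and step size. An error of angle $\theta<\pi/4$ can reduce the iteration count from the condition number $\kappa$ to $\kappa^{\pi/(\pi+4\theta)}$, and this exponent is optimal. We then determine, for every Hessian, the best convergence factor over all directions and step sizes. It is governed by an explicit reduced condition number $\ko$, and $O(\ko\log(\kappa/\varepsilon))$ iterations suffice locally, uniformly in the dimension and the index. If the index is half of the dimension, then $\ko=1$ and suitable fixed directions give superlinear convergence with a constant step size.
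\end{abstract}

\begin{keywords}
saddle dynamics, saddle point, convergence rate, approximate eigenvectors, inverse eigenvalue problem
\end{keywords}

\begin{AMS}
37N30, 65F18, 65K10, 65L20
\end{AMS}

\section{Introduction}
Saddle points describe the transition states of an energy $E:\mathbb R^d\to\mathbb R$ and organize its solution landscape. The dimer method \cite{HJ}, the gentlest ascent dynamics \cite{EZ} and the high-index saddle dynamics \cite{YZZ} compute them by reversing the force along the unstable directions. For an index-$k$ saddle point the position is updated by
\begin{equation}\label{sd}
x^{(n+1)}=x^{(n)}-\beta\big(I-2V_nV_n^\top\big)\nabla E(x^{(n)}),
\end{equation}
where the orthonormal columns of $V_n\in\mathbb R^{d\times k}$ approximate the eigenvectors for the $k$ smallest eigenvalues of the Hessian.

Luo, Zheng, Cheng and Zhang \cite{LZCZ} proved that (\ref{sd}) with exact eigenvectors converges locally at the rate $1-2/(\kappa+3)$, where $\kappa$ is the condition number. For an eigenvector error $\alpha$ with $1-\alpha>\kappa\alpha(\alpha+5)$ they obtained a rate that worsens as $\alpha$ grows. Later analyses likewise treat the error as a loss, both for the continuous dynamics \cite{SZZZ} and for approximate reflectors \cite{Zhao}. Du and Shi \cite{DS} showed that one eigenvector update per step asymptotically recovers the rate of exact eigenvectors. Faster rates have been obtained by changing the position update, through momentum \cite{LZZ}, preconditioning \cite{HSZZ} or curvature scaling \cite{SCS}.

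In all these works the exact eigenvectors are the ideal to be approached. To our knowledge it has not been asked whether they deserve this role. \emph{Which directions make (\ref{sd}) converge fastest, and how fast does it then converge?} We answer this question for directions that are fixed during the iteration.
\begin{enumerate}
\item[(i)] Below an explicit threshold no error slows the scheme, and generically every error accelerates it. The threshold is sharp for every Hessian and step size (Theorem \ref{harmless}).
\item[(ii)] With an error $\alpha=\sin\theta<1/\sqrt2$, the number of steps that halves the distance to the saddle point can be of order $\kappa^{\pi/(\pi+4\theta)}$. Up to a logarithm it cannot be smaller (Theorem \ref{gain}).
\item[(iii)] The best convergence factor over all directions and step sizes is exactly $(\ko-1)/(\ko+1)$, with $\ko$ given by (\ref{kopt}). Roughly speaking, $k$ reflections can replace the $k$ unstable, the $k$ softest stable and the $k$ stiffest stable curvatures by geometric means (Theorem \ref{main}).
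\item[(iv)] A rate of the same order is attained with a prefactor and a convergence radius that depend polynomially on $\kappa$ and not on $d$ or $k$. For $d=2k$ the worst-case number of steps that halves the distance is of order $\log\kappa$ (Theorems \ref{finite} and \ref{balanced}).
\end{enumerate}
The optimal directions are built from the spectral decomposition of the Hessian. Thus (iii) and (iv) determine what the iteration (\ref{sd}) can achieve, and make no claim on the cost of finding these directions.

The closest idea that we know of is the acceleration of Gaussian diffusions by a nonreversible drift \cite{HHS,LNP}, where an unrestricted skew-symmetric term moves all decay rates to their arithmetic mean. Here the only freedom is a reflection, which has a prescribed signature and preserves all singular values. For a \emph{given} reflection, the spectrum of the reflected matrix has been studied in \cite{BS}, and the existence of real eigenvalues is classical in indefinite linear algebra \cite{GLR}. Our construction uses the antitriangular form of Mastronardi and Van Dooren \cite{MVD} and Horn's theorem on eigenvalues and singular values \cite{Horn,JHL}.

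Section 2 fixes the setting and Section 3 contains the auxiliary lemmas. Approximate eigenvectors are treated in Section 4 and optimal directions in Section 5. Section 6 gives two examples and Section 7 concludes the paper.

\section{Preliminaries}
\subsection{Notations and assumptions}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $y^*$ for the conjugate transpose of a complex vector $y$. The saddle point is denoted by $x^\star$, and $r_n=\|x^{(n)}-x^\star\|$.

\begin{assumption}\label{asm}
$\nabla E(x^\star)=0$, and the following hold.
\begin{enumerate}
\item[(i)] $\nabla^2E$ is $M$-Lipschitz on the ball $\|x-x^\star\|<\delta$.
\item[(ii)] The eigenvalues of $H=\nabla^2E(x^\star)$ satisfy $\lambda_1\le\dots\le\lambda_k<0<\lambda_{k+1}\le\dots\le\lambda_d$, where $1\le k<d$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. Let $u_1,\dots,u_d$ be corresponding orthonormal eigenvectors, and put $\mu=\min_i|\lambda_i|$, $L=\max_i|\lambda_i|$ and $\kappa=L/\mu$.

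A \emph{frame} is a matrix $V\in\mathbb R^{d\times k}$ with $V^\top V=I$, and its reflection is $R_V=I-2VV^\top$. The exact frame is $V_\star=[u_1,\dots,u_k]$. Its reflection $S=R_{V_\star}$ satisfies $SH=HS=|H|:=(H^2)^{1/2}$. The error of a frame is the projector distance used in \cite{LZCZ}, taken at the saddle point:
\[
\alpha(V)=\|VV^\top-V_\star V_\star^\top\|=\tfrac12\|R_V-S\|.
\]

\begin{remark}
The iteration (\ref{sd}) is unchanged if $E$ is replaced by $-E$ and each frame by a basis of its orthogonal complement. We therefore assume $2k\le d$ without loss of generality.
\end{remark}

\subsection{Saddle dynamics with fixed directions}
If $V_n=V$ for all $n$, the linearization of (\ref{sd}) at $x^\star$ is
\[
G=G(V,\beta)=I-\beta R_VH,\qquad\beta>0.
\]
We call its spectral radius $\varrho(V,\beta)$ the \emph{convergence factor}. For the exact frame,
\begin{equation}\label{exact}
\varrho(V_\star,\beta)=\max\{1-\beta\mu,\ \beta L-1\}\ge\frac{\kappa-1}{\kappa+1},
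\end{equation}
with equality for $\beta=2/(L+\mu)$. Since $G$ need not be normal, we also study the number of steps $n$ needed for $\|G^n\|\le1/2$. By (\ref{exact}) and Bernoulli's inequality, the exact frame needs $n\ge(\kappa+1)/4$.

\section{Auxiliary lemmas}
The first lemma is standard. It transfers estimates for $G$ to the nonlinear iteration.

\begin{lemma}\label{transfer}
{\rm(a)} Suppose $\|G^n\|\le Kq^n$ for all $n\ge0$, where $0<q<1$. If
\[
\sup_n\|R_{V_n}-R_V\|\le\frac{1-q}{4K\beta L},\qquad r_0<\min\Big\{\frac\delta K,\frac{1-q}{2\beta MK^2}\Big\},
\]
then (\ref{sd}) satisfies $r_n\le K\big(\frac{1+q}2\big)^nr_0$.

{\rm(b)} If $V_n=V$, $\varrho(V,\beta)<1$ and $r_0$ is small, then $\limsup r_n^{1/n}\le\varrho(V,\beta)$. If moreover $G^m=0$, then $r_{n+m}=O(r_n^2)$.
\end{lemma}

\begin{proof}
Let $e_n=x^{(n)}-x^\star$. While $r_n<\delta$, Taylor's formula gives
\begin{equation}\label{step}
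e_{n+1}=Ge_n+\xi_n,\qquad\|\xi_n\|\le\beta\big(L\|R_{V_n}-R_V\|+\tfrac M2r_n\big)r_n.
\end{equation}
The norm $\|e\|_G=\sup_{j\ge0}q^{-j}\|G^je\|$ satisfies $\|e\|\le\|e\|_G\le K\|e\|$ and $\|Ge\|_G\le q\|e\|_G$. By induction, $r_n\le Kr_0$ and $\|e_{n+1}\|_G\le\frac{1+q}2\|e_n\|_G$. This proves (a).

In (b), part (a) gives $r_n\to0$. For any $q\in(\varrho(V,\beta),1)$, (\ref{step}) then yields $\|e_{n+1}\|_G\le(q+o(1))\|e_n\|_G$. If $G^m=0$, then $e_{n+m}=\sum_{j<m}G^{m-1-j}\xi_{n+j}=O(r_n^2)$.
\end{proof}

For quadratic $E$ the bound on $\limsup r_n^{1/n}$ is an equality for almost every initial point. The next lemma identifies a part of the spectrum that no reflection can remove.

\begin{lemma}\label{forced}
For every frame $V$, the eigenvalues of $R_VH$, counted with multiplicity, include real numbers $c_1,\dots,c_{d-2k}$ with
\begin{equation}\label{inter}
\lambda_{k+i}\le c_i\le\lambda_{2k+i},\qquad1\le i\le d-2k.
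\end{equation}
\end{lemma}

\begin{proof}
For $t>0$ let $\nu_j(t)$ be the $j$th smallest eigenvalue of $H-tR_V=(H-tI)+2tVV^\top$. The last term is positive semidefinite of rank $k$, so
\[
\lambda_j-t\le\nu_j(t)\le\lambda_{j+k}-t,\qquad j\le d-k.
\]
Hence the continuous function $\nu_{k+i}$ has a zero $c_i$ in the interval (\ref{inter}). If $s$ of the $c_i$ equal the same number $t$, then $\ker(R_VH-tI)=\ker(H-tR_V)$ has dimension at least $s$.
\end{proof}

The next two lemmas show that every nondecreasing choice in (\ref{inter}) occurs.

\begin{lemma}\label{isotropic}
Let $c_1\le\dots\le c_{d-2k}$ satisfy (\ref{inter}). There is a frame $X$ with $X^\top HX=0$ such that the compression of $H$ to the orthogonal complement of the columns of $[X,HX]$ has eigenvalues $c_1,\dots,c_{d-2k}$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Put $a=-\lambda_1$, $p=d-k$ and $b_i=\lambda_{k+i}$ for $1\le i\le p$. With $c_j=0$ for $j\le0$, define $b_i'=\max\{b_i,c_{i-k+1}\}$ for $1\le i<p$. Then
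\begin{equation}\label{bprime}
b_i\le b_i'\le b_{i+1}\quad(i<p),\qquad b_i'\le c_i\le b'_{i+k-1}\quad(i\le d-2k).
\end{equation}
By the first of these interlacing relations,
\[
\frac{\prod_{i<p}(z-b_i')}{\prod_{i\le p}(z-b_i)}=\sum_{i=1}^p\frac{\omega_i}{z-b_i}\quad\text{with }\omega_i\ge0,\ \sum_i\omega_i=1.
\]
Choose $\tau>0$ such that
\[
w=\tau\Big(\frac1a\sum_i\frac{\omega_i}{b_i+a}\Big)^{1/2}u_1+\tau\sum_i\Big(\frac{\omega_i}{b_i(b_i+a)}\Big)^{1/2}u_{k+i}
\]
is a unit vector. Then $w^\top Hw=0$. The functions $m_j(z)=w^\top H^j(zI-H)^{-1}w$ therefore satisfy $m_1=zm_0-1$ and $m_2=zm_1$, whence
\[
m_0m_2-m_1^2=m_1=\tau^2\sum_i\frac{\omega_i}{b_i+a}\Big(\frac1{z-b_i}-\frac1{z+a}\Big)=\frac{\tau^2}{z+a}\sum_i\frac{\omega_i}{z-b_i}.
\]
Let $H'$ be the compression of $H$ to $\{w,Hw\}^\perp$. Jacobi's identity for complementary minors gives
\[
\det(zI-H')=\det(zI-H)\,\frac{m_0m_2-m_1^2}{\|Hw\|^2}.
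\]
Thus $H'$ has eigenvalues $\lambda_2,\dots,\lambda_k,b_1',\dots,b_{p-1}'$. By (\ref{bprime}) the induction hypothesis applies to $H'$ and gives a matrix $X'$ with $k-1$ orthonormal columns in $\{w,Hw\}^\perp$. Then $X=[w,X']$ satisfies $X^\top HX=0$, and $[X,HX]$ has the same range as $[w,Hw,X',H'X']$. This completes the induction.
\end{proof}

\begin{lemma}\label{triangular}
Let $c_1\le\dots\le c_{d-2k}$ satisfy (\ref{inter}). There is a matrix $B\in\mathbb R^{k\times k}$, with singular values in $[\mu,L]$ and $(\det B)^2\prod_ic_i=|\det H|$, that has the following property. For every orthogonal $Q\in\mathbb R^{k\times k}$ there is a frame $V$ such that $R_VH$ is orthogonally similar to
\begin{equation}\label{block}
\begin{bmatrix}QB&*&*\\0&C&*\\0&0&(BQ)^\top\end{bmatrix},\qquad C={\rm diag}(c_1,\dots,c_{d-2k}).
\end{equation}
The last diagonal block is orthogonally similar to the transpose of the first.
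\end{lemma}

\begin{proof}
Take $X$ from Lemma \ref{isotropic} and write $HX=YB$ with a frame $Y$. Then $X^\top Y=0$, and $B$ has the singular values of $HX$. Complete to an orthogonal matrix $[X,Z,Y]$ with $Z^\top HZ=C$, and set
\begin{equation}\label{frame}
V=(X-YQ^\top)/\sqrt2.
\end{equation}
In the basis $[X,Z,Y]$ we have
\[
H=\begin{bmatrix}0&0&B^\top\\0&C&*\\B&*&*\end{bmatrix},\qquad R_V=\begin{bmatrix}0&0&Q\\0&I&0\\Q^\top&0&0\end{bmatrix}.
\]
This gives (\ref{block}) and the determinant identity. Finally, $BQ=Q^\top(QB)Q$.
\end{proof}

By the singular value decomposition, every real $k\times k$ matrix with the same singular values as $B$ is orthogonally similar to $QB$ for some orthogonal $Q$. We combine this fact with the following result.

\begin{lemma}[\cite{Horn,JHL}]\label{horn}
If $(t_1',\dots,t_m')\in\mathbb R^m$ is majorized by $(t_1,\dots,t_m)$, there is a real upper triangular matrix with singular values $e^{t_1},\dots,e^{t_m}$ and diagonal $e^{t_1'},\dots,e^{t_m'}$, in this order.
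\end{lemma}

In particular, all eigenvalues of $QB$ can be made equal to $|\det B|^{1/k}$. This alone gives no control of the powers of $G$ that is uniform in $k$. The last lemma provides such control by letting the eigenvalues spread slightly. For a square matrix $A$ put
\[
\mathcal R(A)=\sup_{|z-1|\ge1/2}\|(zI-A)^{-1}\|\in(0,\infty].
\]

\begin{lemma}\label{resolvent}
If $B\in\mathbb R^{k\times k}$ has singular values in $[1/\kappa,\kappa]$ and $|\det B|=1$, then $\mathcal R(QB)\le(2\kappa)^{85}$ for some orthogonal $Q$.
\end{lemma}

\begin{proof}
Let $h=1/5$ and let $e^{t_i}$ be the singular values, so that $\sum t_i=0$. The fractional parts of the numbers $t_i/h$ add up to an integer $s$. Round up $s$ numbers with the largest fractional parts, and round down the others. This gives
\[
t_i=hn_i+\varepsilon_i,\qquad n_i\in\mathbb Z,\qquad\sum_in_i=0,
\]
where all $\varepsilon_i$ lie in one interval of length $h$ that contains $0$. Call any finite list of numbers with such a representation an \emph{$N$-list} if all $|n_i|\le N$.

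We claim that for every $N$-list there is a real matrix $A$ with singular values $e^{t_i}$ and $\mathcal R(A)\le4\cdot70^{4N}$. The lemma follows, since we may take $N\le5\log\kappa+1$. For $N=0$ the diagonal matrix works, because $|e^{\varepsilon_i}-1|\le1/4$. Let $N\ge1$.

\emph{One round.} If $n_in_j<0$, we say that $i$ \emph{absorbs} $j$ when $(n_i,n_j)$ is replaced by $(n_i+n_j,0)$. This preserves $t_i+t_j$, and the new value $\varepsilon_j$ of $t_j$ lies between the old $t_i$ and $t_j$. Hence the new pair is majorized by the old one.

In a \emph{round} we choose disjoint groups of indices, and one member of each group absorbs the others in turn. We require that in each group at most $N$ indices are absorbed and the positive $n_i$ initially add up to at most $N$. Deleting the absorbed indices leaves a shorter $N$-list.

Apply Lemma \ref{horn} to each group, with the absorbing index last. Take the direct sum with the ungrouped entries, and move the absorbed indices to the front. We obtain a matrix
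\[
A=\begin{bmatrix}A_1&F\\0&A_2\end{bmatrix}
\]
with the original singular values, where $A_2$ is the diagonal matrix of the shorter list. Multiplying the second block row and column by orthogonal matrices, we may replace $A_2$ by any real matrix with the same singular values. Moreover $\|F\|\le e^{h(N+1)}\le(3/2)^N$.

The block $A_1$ is a direct sum of triangular matrices $T$ of order $m\le N$ with diagonal entries $e^{\varepsilon_j}$. Each $T$ is a submatrix of the matrix of its group. Since $t_i\le2hn_i$ for $n_i>0$ and $t_i\le0$ for $n_i<0$, its singular values $\sigma_1(T)\ge\dots\ge\sigma_m(T)$ satisfy
\[
\prod_i\max\{1,\sigma_i(T)\}\le e^{2hN}\le(3/2)^N.
\]
For $|z-1|=1/2$ it follows that
\[
\|(zI-T)^{-1}\|=\frac{\prod_{i<m}\sigma_i(zI-T)}{|\det(zI-T)|}\le4^m\prod_{i<m}\big(\tfrac32+\sigma_i(T)\big)\le15^N.
\]
The maximum principle gives $\mathcal R(A_1)\le15^N$. Consequently
\begin{equation}\label{round}
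\mathcal R(A)\le\mathcal R(A_1)+\mathcal R(A_2)+\mathcal R(A_1)\|F\|\mathcal R(A_2)\le70^N\max\{1,\mathcal R(A_2)\}.
\end{equation}

\emph{Two rounds halve $N$.} Call $n_i$ large if $|n_i|>N/2$. In the first round, pair large positive with large negative entries as long as possible. The sum of such a pair is not large, so the remaining large entries have a common sign.

In the second round, each remaining large entry absorbs entries of the opposite sign until it is no longer large. Such entries are always available because the integers add up to zero. They are not large, so the absorbing entry keeps its sign, and the moduli of the entries that it absorbs add up to less than $N$. Both rounds therefore meet our requirements, and they leave an $\lfloor N/2\rfloor$-list. The claim follows by induction from (\ref{round}) and $2N+4\lfloor N/2\rfloor\le4N$.
\end{proof}

\section{Convergence rates with approximate eigenvectors}
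We first determine which errors can never slow the scheme, and then how much an error of a given size can accelerate it.

\subsection{Errors that cause no loss}
\begin{theorem}\label{harmless}
Let $0<\beta<2/L$ and $q=\varrho(V_\star,\beta)$. Define $\alpha_\beta\in[0,1/\sqrt2)$ by
\begin{equation}\label{alphabeta}
\alpha_\beta^2=\min_{i\le k<j}\frac{q^2-(1+\beta\lambda_i)(1-\beta\lambda_j)}{2\beta(\lambda_j-\lambda_i)}.
\end{equation}
\begin{enumerate}
\item[(a)] Every frame with $\alpha(V)\le\alpha_\beta$ satisfies $\varrho(V,\beta)\le q$.
\item[(b)] If $\mu$ and $L$ are simple eigenvalues of $|H|$, then $\alpha_\beta>0$, and $\varrho(V,\beta)<q$ for almost every frame with $\alpha(V)<\alpha_\beta$.
\item[(c)] For every $\alpha\in(\alpha_\beta,1]$ there is a frame with $\alpha(V)=\alpha$ and $\varrho(V,\beta)>q$.
\end{enumerate}
\end{theorem}

\begin{proof}
The numerators in (\ref{alphabeta}) are nonnegative by the definition of $q$. Writing $a=-\lambda_i$ and $b=\lambda_j$, we have
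\begin{equation}\label{taubeta}
\tau_\beta:=1-2\alpha_\beta^2=\max_{i\le k<j}\frac{1-q^2+\beta^2ab}{\beta(a+b)}>0.
\end{equation}

(a) Put $\tau=1-2\alpha(V)^2\ge\tau_\beta$. Let $R_VHy=zy$ with $0\ne y\in\mathbb C^d$, and set $m_j=y^*|H|^jy$. Expanding the inequality $\|(R_V-S)Hy\|^2\le4\alpha(V)^2\|Hy\|^2$ and using the orthogonality of $R_V$, we find
\begin{equation}\label{moments}
m_1\re z\ge\tau m_2,\qquad|z|^2=m_2/m_0.
\end{equation}
If $z$ is real, then $z\in[\mu,L]$ by (\ref{moments}), and so $|1-\beta z|\le q$.

If $z$ is not real, the identity $y^*Hy=z\,y^*R_Vy$ forces $y^*Hy=0$. Normalize $m_1=2$. The weights $|\lambda_i||u_i^\top y|^2$ then form one probability distribution on $\{1,\dots,k\}$ and another on $\{k+1,\dots,d\}$. Let $\mathbb E$ denote the mean over pairs $(i,j)$ under their product. Then $m_2=\mathbb E(a+b)$ and $m_0=\mathbb E(1/a+1/b)$. By (\ref{moments}), Jensen's inequality and (\ref{taubeta}),
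\begin{equation}\label{nonreal}
\begin{aligned}
|1-\beta z|^2-q^2&\le m_2\Big(\frac{1-q^2}{m_2}+\frac{\beta^2}{m_0}-\beta\tau\Big)\\
&\le m_2\Big(\mathbb E\,\frac{1-q^2+\beta^2ab}{a+b}-\beta\tau\Big)\le\beta m_2(\tau_\beta-\tau)\le0.
\end{aligned}
\end{equation}

(b) A numerator in (\ref{alphabeta}) can vanish only if $a=b\in\{\mu,L\}$, so $\alpha_\beta>0$. For $\alpha(V)<\alpha_\beta$ the last inequality in (\ref{nonreal}) is strict. Hence $|1-\beta z|=q$ requires $z\in\{\mu,L\}$. By (\ref{moments}), $y$ is then a multiple of the eigenvector $u_j$ with $|\lambda_j|=z$, and $R_Vu_j=\pm u_j$. Thus $u_j$ lies in the range of $V$ or is orthogonal to it. Such frames form a null set.

(c) Let $(i,j)$ attain the maximum in (\ref{taubeta}). In $V_\star$ replace $u_i$ by $\sqrt{1-\alpha^2}\,u_i+\alpha u_j$. The plane spanned by $u_i,u_j$ is invariant under $R_VH$, and the restriction has trace $(1-2\alpha^2)(a+b)$ and determinant $ab$. The restriction of $G$ therefore has determinant
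\[
1-\beta(1-2\alpha^2)(a+b)+\beta^2ab>q^2,
\]
so one of its eigenvalues has modulus greater than $q$.
\end{proof}

\subsection{The largest gain from an error of given size}
Theorem \ref{harmless} concerns the asymptotic factor. The next result counts steps, and shows that an arbitrarily small error can change the power of $\kappa$. The proof of part (a) adapts the conformal mapping argument behind Szeg\H{o}'s Markov inequality at a corner \cite{Szego}.

\begin{theorem}\label{gain}
Let $0<\theta<\pi/4$ and $n\ge2$.
\begin{enumerate}
\item[(a)] If $\alpha(V)\le\sin\theta$ and $\|G(V,\beta)^n\|\le1/2$, then $\kappa\le C_\theta\,n^{1+4\theta/\pi}\log n$, where $C_\theta$ depends only on $\theta$.
\item[(b)] There are $H$, $V$ and $\beta$ with $\alpha(V)\le\sin\theta$, $\|G(V,\beta)^n\|\le1/2$ and $\kappa\ge\frac12n^{1+4\theta/\pi}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\phi=2\theta$ and $A=\beta R_VH=UP$, where $U=R_VS$ and $P=\beta|H|$. The matrix $U$ is orthogonal and $\|U-I\|\le2\sin\theta$, so its eigenvalues have arguments in $[-\phi,\phi]$. For a unit vector $y$, the number $y^*U^\top y$ thus has argument in $[-\phi,\phi]$ and modulus at least $\cos\phi$. If $\phi<\psi\le\pi/2$ and $|\arg z|\ge\psi$, we obtain
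\begin{equation}\label{sector}
\|(zI-A)y\|\ge|z\,y^*U^\top y-y^*Py|\ge|z|\cos\phi\,\sin(\psi-\phi).
\end{equation}
Consider the matrix function
\[
f(z)=z(zI-A)^{-1}\big(I-(1-z)^{-n}G^n\big)=-z\sum_{j<n}(1-z)^{-j-1}G^j.
\]
Its only singularity on the Riemann sphere is a pole of order at most $n$ at $z=1$. Furthermore,
\[
f'(0)=-A^{-1}(I-G^n),\qquad f(z)=I+A/z+O(z^{-2})\quad(z\to\infty).
\]

Let $a=1/\sin\psi-1$ and $\Omega=\{z:|\arg(z+a)|<\psi\}$. This sector contains both the sector $|\arg z|<\psi$ and the disc $|1-z|<1$. By (\ref{sector}),
\[
\|f(z)\|\le K_\psi:=\frac2{\cos\phi\,\sin(\psi-\phi)},\qquad z\notin\Omega.
\]
The function $\zeta(z)=((z+a)\sin\psi)^{\pi/(2\psi)}$ maps $\Omega$ conformally onto the right half-plane, with $\zeta(1)=1$. The maximum principle for $f\cdot(\zeta-1)^n/(\zeta+1)^n$ gives
\[
\|f(z)\|\le K_\psi\Big|\frac{\zeta(z)+1}{\zeta(z)-1}\Big|^n,\qquad z\in\Omega.
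\]
The right-hand side is at most $3K_\psi$ if $|\zeta|\le1/(2n)$ or $|\zeta|\ge2n$.

For $\psi=\pi/2$ we have $\zeta=z$. Cauchy's estimate on $|z|=1/(2n)$ gives $\|f'(0)\|\le6K_{\pi/2}n$, and hence $\|A^{-1}\|\le12K_{\pi/2}n$. For general $\psi$, Cauchy's estimate on $|z|=2(2n)^{2\psi/\pi}/\sin\psi$ gives
\[
\|A\|\le6K_\psi(2n)^{2\psi/\pi}/\sin\psi.
\]
With $\psi=\min\{\pi/2,\ \phi+1/\log n\}$, this is at most $n^{2\phi/\pi}\log n$ times a constant depending on $\theta$. Since $\kappa=\|A\|\|A^{-1}\|$, part (a) follows.

(b) Let $s=4\theta/\pi\in(0,1)$, let $J$ be the $n\times n$ upper shift matrix, and define $T=(I-J)^{-s}$ by the binomial series. Then $(I-T)^n=0$. For $y\in\mathbb C^n$,
\[
y^*Ty=\frac1{2\pi}\int_0^{2\pi}(1-e^{it})^{-s}\Big|\sum_my_me^{-imt}\Big|^2dt
\]
lies in the sector $|\arg z|\le s\pi/2=2\theta$. The sum of all entries of $T$ is the coefficient of $w^{n-1}$ in $(1-w)^{-s-2}$. Therefore
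\[
\|T\|\ge\frac1n\binom{n+s}{n-1}=\prod_{j=2}^n\Big(1+\frac sj\Big)\ge\prod_{j=2}^n\Big(1+\frac1j\Big)^s\ge\frac{n^s}2.
\]
Let $A_0={\rm diag}(T,1/n)$ have the polar decomposition $A_0=QB$. If $Qy=\omega y$, then $y^*A_0y=\omega\,y^*By$, so $|\arg\omega|\le2\theta$. Hence $\|Q-I\|\le2\sin\theta$. Take $k=n+1$, $\beta=1$ and
\[
H=\begin{bmatrix}0&B\\B&0\end{bmatrix},\qquad R_V=\begin{bmatrix}0&Q\\Q^\top&0\end{bmatrix},\qquad\text{so that}\quad S=\begin{bmatrix}0&I\\I&0\end{bmatrix}.
\]
Then $\alpha(V)=\frac12\|Q-I\|\le\sin\theta$, and $R_VH$ is orthogonally similar to ${\rm diag}(A_0,A_0^\top)$. Thus $\|G^n\|=(1-1/n)^n<1/2$ and $\kappa\ge n\|T\|\ge\frac12n^{1+s}$.
\end{proof}

\section{Optimal convergence rates of index-$k$ saddle dynamics}
We now fix $H$ and optimize over all frames. For $0\le s\le d-2k$ define two geometric means of $2k+s$ curvatures,
\[
g_s^-=\Big(\prod_{i\le k+s}|\lambda_i|\prod_{i>d-k}\lambda_i\Big)^{\frac1{2k+s}},\qquad
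g_s^+=\Big(\prod_{i\le2k}|\lambda_i|\prod_{i>d-s}\lambda_i\Big)^{\frac1{2k+s}}.
\]
Set
\begin{equation}\label{kopt}
\mo=\min\big\{\lambda_{2k+1},\min_sg_s^-\big\},\quad\Lo=\max\big\{\lambda_{d-k},\max_sg_s^+\big\},\quad\ko=\frac{\Lo}{\mo},
\end{equation}
where $\lambda_{2k+1}$ and $\lambda_{d-k}$ are omitted if $d=2k$. For $s=d-2k$ both means equal $\bar\lambda:=|\det H|^{1/d}$, so
\[
\mu\le\mo\le\bar\lambda\le\Lo\le L.
\]

\subsection{The optimal convergence factor}
\begin{theorem}\label{main}
For every frame $V$, the matrix $R_VH$ has an eigenvalue of modulus at most $\mo$ and one of modulus at least $\Lo$. There is a frame for which all eigenvalues of $R_VH$ are real and lie in $[\mo,\Lo]$. Consequently,
\[
\min_{V,\beta}\varrho(V,\beta)=\frac{\ko-1}{\ko+1}.
\]
\end{theorem}

\begin{proof}
Let $l$ and $u$ be the smallest and the largest modulus of an eigenvalue of $R_VH$. If $d>2k$, Lemma \ref{forced} gives $l\le\lambda_{2k+1}$ and $u\ge\lambda_{d-k}$. The product of all moduli is $|\det H|$. We bound $d-2k-s$ of the numbers $c_i$ by (\ref{inter}), and all other moduli by $l$ or $u$. This yields
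\begin{equation}\label{products}
l^{2k+s}\prod_{i=k+s+1}^{d-k}\lambda_i\ \le\ |\det H|\ \le\ u^{2k+s}\prod_{i=2k+1}^{d-s}\lambda_i,\qquad0\le s\le d-2k.
\end{equation}
These inequalities are equivalent to $l\le g_s^-$ and $u\ge g_s^+$, which proves the first assertion.

For the second assertion put $l=\mo$ and $u=\Lo$, so that (\ref{products}) holds by definition. For $1\le i\le d-2k$ let
\[
c_i^-=\max\{l,\lambda_{k+i}\},\qquad c_i^+=\min\{u,\lambda_{2k+i}\}.
\]
Both sequences are nondecreasing. Also $c_i^-\le c_i^+$, because $l\le u$, $l\le\lambda_{2k+1}$ and $\lambda_{d-k}\le u$. The product $l^{2k}\prod c_i^-$ is one of the left-hand sides in (\ref{products}), and $u^{2k}\prod c_i^+$ is one of the right-hand sides. The segment from $(l,c^-)$ to $(u,c^+)$ therefore contains a point $(g,c)$ with
\begin{equation}\label{gc}
g^{2k}\prod_ic_i=|\det H|,\qquad g,c_1,\dots,c_{d-2k}\in[\mo,\Lo].
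\end{equation}
The sequence $c$ is nondecreasing and satisfies (\ref{inter}). Lemma \ref{triangular} gives $B$ with $|\det B|=g^k$, and Lemma \ref{horn} gives $Q$ such that all eigenvalues of $QB$ equal $g$. By (\ref{block}), the eigenvalues of $R_VH$ are then the $c_i$ and $2k$ copies of $g$.

Finally, if $\varrho=\varrho(V,\beta)<1$, every eigenvalue $z$ of $R_VH$ satisfies $1-\varrho\le\beta|z|\le1+\varrho$. Thus $\ko\le(1+\varrho)/(1-\varrho)$. The frame just constructed attains equality with $\beta=2/(\Lo+\mo)$.
\end{proof}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Let $\kappa>1$. The exact frame attains the minimum in Theorem \ref{main} if and only if $\mu$ and $L$ are both eigenvalues of $H$ with multiplicity at least $k+1$.
\item[(b)] The minimum is zero if and only if $d=2k$ or $\lambda_{d-k}\le\bar\lambda\le\lambda_{2k+1}$. In this case there is a fixed frame for which (\ref{sd}) with $\beta=1/\bar\lambda$ converges locally and $r_{n+2k+1}=O(r_n^2)$.
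\item[(c)] If the momentum term $\gamma(x^{(n)}-x^{(n-1)})$ of \cite{LZZ} is added to (\ref{sd}), the least spectral radius of the linearization over $V,\beta,\gamma$ is $(\sqrt{\ko}-1)/(\sqrt{\ko}+1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By (\ref{exact}), optimality means $\mo=\mu$ and $\Lo=L$. Each $g_s^-$ involves $|\lambda_1|$ and $\lambda_d$, one of which is $L$, so $g_s^->\mu$. Each $g_s^+$ involves $|\lambda_k|$ and $\lambda_{k+1}$, so $g_s^+<L$. Optimality is therefore equivalent to $d>2k$, $\lambda_{2k+1}=\mu$ and $\lambda_{d-k}=L$.

(b) If $\ko=1$, then $\mo=\bar\lambda=\Lo$, and the condition follows from (\ref{kopt}). Conversely, under the condition the choice $c_i=g=\bar\lambda$ is admissible in the construction above. For $\beta=1/\bar\lambda$, the middle diagonal block of $G$ in the form (\ref{block}) is zero, and the other two have vanishing $k$th powers. Hence $G^{2k+1}=0$ and Lemma \ref{transfer}(b) applies.

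(c) Each eigenvalue $z$ of $R_VH$ contributes the roots $w_1,w_2$ of $w^2-(1+\gamma-\beta z)w+\gamma$, which satisfy $(1-w_1)(1-w_2)=\beta z$. A spectral radius $\varrho<1$ thus requires $(1-\varrho)^2\le\beta|z|\le(1+\varrho)^2$, and Theorem \ref{main} gives the lower bound. It is attained by the optimal frame with Polyak's parameters \cite{Polyak}, namely $\beta=4/(\sqrt{\Lo}+\sqrt{\mo})^2$ and $\gamma=(\sqrt{\ko}-1)^2/(\sqrt{\ko}+1)^2$.
\end{proof}

\subsection{Estimates independent of the dimension and the index}
The matrix in Theorem \ref{main} may have long Jordan chains, so its spectral radius could be misleading over many steps. The next theorem shows that a rate of the optimal order is available after a transient that is only polynomial in $\kappa$.

\begin{theorem}\label{finite}
There is an absolute constant $C_0$ such that the following holds with $K=(2\kappa)^{C_0}$ and $\beta=4/(\mo+3\Lo)$. For every $H$ there is a frame $V$ with
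\begin{equation}\label{power}
\|G(V,\beta)^n\|\le K\Big(1-\frac2{3\ko+1}\Big)^n,\qquad n\ge0.
\end{equation}
If $\sup_n\|R_{V_n}-R_V\|\le1/(8K\kappa)$ and $r_0<\min\{\delta/K,\ \mo/(4MK^2)\}$, then the iterates of (\ref{sd}) satisfy
\[
r_n\le K\Big(1-\frac1{3\ko+1}\Big)^nr_0.
\]
\end{theorem}

\begin{proof}
Take $(g,c)$ from (\ref{gc}) and $B$ from Lemma \ref{triangular}. Choose $Q$ by applying Lemma \ref{resolvent} to $B/g$, and let $V$ be the frame (\ref{frame}).

Let $\Gamma$ be the circle with diameter $[\mo/2,\,3\Lo/2]$. It encloses the disc $|z-g|<g/2$ and the numbers $c_i$, and its distance from the $c_i$ is at least $\mo/2$. Hence $\Gamma$ encloses the spectrum of $R_VH$, and on $\Gamma$ the resolvent of each diagonal block of (\ref{block}) has norm at most $\omega:=(2\kappa)^{85}/\mu$. The strictly upper block triangular part of (\ref{block}) has norm at most $2L$. The Neumann series in this part has three terms, so
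\[
\|(zI-R_VH)^{-1}\|\le3\omega(2L\omega)^2,\qquad z\in\Gamma.
\]
The circle has center $1/\beta$ and radius at most $3L/4$, and on it $|1-\beta z|=q:=1-2/(3\ko+1)$. Cauchy's formula gives
\[
\|G^n\|\le\tfrac98(2L\omega)^3q^n\le(2\kappa)^{259}q^n.
\]
This is (\ref{power}). The last assertion follows from Lemma \ref{transfer}(a), since $(1-q)/\beta=\mo/2$.
\end{proof}

Thus $O(\ko\log(\kappa/\varepsilon))$ steps reduce the error by a factor $\varepsilon\le1/2$. We have not tried to optimize the large constant $C_0$. The term $\log\kappa$ itself cannot be removed.

\begin{theorem}\label{balanced}
Let $d=2k$ and $\kappa\ge2$. For every $H$ there are $V$, $\beta$ and $n=O(\log\kappa)$ with $\|G(V,\beta)^n\|\le1/2$, where the implied constant is absolute. If $d\ge\log_2\kappa$, there is an $H$ with condition number $\kappa$ for which every such triple satisfies $n>\log_5(\kappa/2)$.
\end{theorem}

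\begin{proof}
The first assertion follows from (\ref{power}) with $\ko=1$. For the second, let $|H|$ have the eigenvalues $1/\kappa,1,\dots,1$, and suppose $\|G^n\|\le1/2$. Some eigenvalue $z$ of $R_VH$ has $|z|\ge\kappa^{-1/d}\ge1/2$. Since $|1-\beta z|<1$, we have $\beta<4$. The identity
\[
(R_VH)^{-1}=\beta(I-G^n)^{-1}\sum_{j<n}G^j
\]
now gives $\kappa\le2\beta\sum_{j<n}(1+\beta)^j<2\cdot5^n$.
\end{proof}

\section{Examples}
Both examples are evaluated directly from the formulas above.

{\bf Example 1: The modified Powell function.} In the third case of Example 1 in \cite{LZCZ}, the saddle point has $d=4$, $k=2$ and
\[
H={\rm diag}\left(\begin{bmatrix}-18&20\\20&192\end{bmatrix},\begin{bmatrix}2&-10\\-10&12\end{bmatrix}\right).
\]
The eigenvalues are $87\pm\sqrt{11425}$ and $7\pm\sqrt{125}$. Thus $\kappa\approx46.38$, and the best factor with exact eigenvectors is about $0.958$. The condition of \cite{LZCZ} requires $\alpha<0.0043$. For $\beta=2/(L+\mu)$, formula (\ref{alphabeta}) gives $\alpha_\beta\approx0.548$. Hence no fixed frame within $33^\circ$ of the unstable subspace has a larger convergence factor than the exact one.

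To obtain an optimal frame, let $X$ consist of one unit vector $w$ with $w^\top Hw=0$ from each block, and let $Y$ consist of the vectors $Hw/\|Hw\|$. Then $B={\rm diag}(\sqrt{3856},\sqrt{76})$ and $\bar\lambda\approx23.27$. Let $Q$ be a plane rotation with cosine $2\bar\lambda/\operatorname{tr}B\approx0.657$, so that $QB$ has the double eigenvalue $\bar\lambda$. The frame (\ref{frame}) and $\beta=1/\bar\lambda$ give $G^4=0$ and $r_{n+4}=O(r_n^2)$.

{\bf Example 2: A nearly degenerate saddle point.} The slow convergence caused by an eigenvalue near zero is pointed out at the end of \cite{LZCZ}. Let $d\ge2k+2$, and let one eigenvalue have modulus $\epsilon\to0$ while the others are fixed. Then $\kappa$ is of order $\epsilon^{-1}$, whereas (\ref{kopt}) gives
\[
\ko\asymp\epsilon^{-1/(2k)}\quad\text{if }\lambda_k=-\epsilon,\qquad\ko\asymp\epsilon^{-1/(2k+1)}\quad\text{if }\lambda_{k+1}=\epsilon.
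\]
Already for $k=1$, tilting the single direction reduces the order of the condition number to its square root in the first case and to its cube root in the second. The optimal direction is $(w-Hw/\|Hw\|)/\sqrt2$, with $w$ from the proof of Lemma \ref{isotropic} and $c$ from (\ref{gc}).

\section{Concluding remarks}
The reflection in discrete saddle dynamics does more than correct the signs of the curvatures: it also redistributes their magnitudes. Exact eigenvectors make no use of this effect, and generically they are a local maximum of the convergence factor. We have determined the radius within which they are the slowest fixed choice, the best exponent of $\kappa$ that a given error permits, and the exact optimum over all fixed directions.

Theorem \ref{harmless} has a practical consequence. Once the iterate is close enough to the saddle point and the error of the frame is at most $\alpha_\beta$, the eigenvector solver can be switched off without any loss in the asymptotic rate. The theorem does not cover errors that vary from step to step, which are allowed in \cite{LZCZ} and occur in the experiments there. It remains open whether the logarithm in Theorem \ref{gain}(a) is needed, and whether nearly optimal directions can be learned during the iteration from a few Hessian-vector products per step.

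\end{document}
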